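\documentclass[10pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks

\newtheorem{example}{Example}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title{Mixed $\varepsilon$-Nash Equilibria and the Nash Gap of Open-Loop Stochastic Differential Games with Compact Action Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
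\maketitle

\begin{abstract}
We study $N$-player stochastic differential games in open-loop controls, with compact action sets and a Brownian filtration observed by all players. The coefficients may be random, and the diffusion may be degenerate and controlled by every player. Assuming that the dynamics are Lipschitz in the state and that the data are continuous with standard growth, we prove that for every $\varepsilon>0$ there is an $\varepsilon$-Nash equilibrium in which each player randomizes privately over finitely many controls. No potential structure, monotonicity or Isaacs condition is needed. If the action sets are convex and each cost is quasi-convex in the player's own control, the $\varepsilon$-equilibrium can be taken pure. For heterogeneous, possibly nonconvex games whose first-order and mixed cross derivatives are $O(1/N)$ and whose initial states have enough moments, there is a pure $O(N^{-1/2})$-Nash equilibrium. This order is optimal for that class, in which the parameter $\alpha$ of the $\alpha$-potential approach can stay bounded away from zero. The proof combines a sampling estimate in the Schatten $4$-norm with a forward formulation of the players' backward stochastic differential equations (BSDEs).
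\end{abstract}

\tableofcontents

\section{Introduction}\label{sect1}

Noncooperative game theory rests on Nash's theorem \cite{Nash50} that every finite game has an equilibrium in mixed strategies. The theorem extends to continuous games on compact strategy sets \cite{Gl52}. Without compactness even approximate equilibria may be absent. The game in which the larger integer wins is one example, and there are Bayesian games with finitely many actions that have the same defect \cite{ST18}.

Stochastic differential games in open-loop controls fall outside the classical theory. Even when the actions are bounded, the set of adapted controls is not strongly compact, and the costs are not weakly continuous. It is therefore not clear a priori that such a game has an $\varepsilon$-Nash equilibrium ($\varepsilon$-NE) for small $\varepsilon$, pure or mixed.

\paragraph{$\alpha$-potential games.}
One way around this difficulty is to replace the fixed point problem by a minimization. In a potential game \cite{MS96}, one function records the effect of every unilateral deviation. In an $\alpha$-potential game \cite{GLMSW,GLZ1} it does so up to an error $\alpha$, and its minimizers are $\alpha$-NEs. Guo, Li and Zhang \cite{GLZ2} used adjoint BSDEs to estimate $\alpha$ for heterogeneous games with random coefficients and controlled diffusion. They treated an example with additive common noise and left general common noise open. Linear-quadratic and closed-loop games are studied further in \cite{HS26,LZ26}.

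The accuracy that this method certifies is limited by $\alpha$, which need not be small. For the symmetric games and the construction of \cite{GWZ26}, $\alpha$ vanishes as $N\to\infty$ exactly when the limiting mean field game is potential. Example \ref{exLQ} below gives linear-quadratic games of the type considered in \cite{GLZ2} in which no choice of potential function makes $\alpha$ small. This leaves the question that motivates the estimation of $\alpha$: how good an approximate equilibrium does a general game have?

\paragraph{Other existence results.}
For deterministic open-loop games, see \cite{Va70} for linear dynamics and \cite{Wi77} for mixed strategies. The BSDE method of \cite{HLP97} gives exact equilibria in a weak formulation when the diffusion is invertible and uncontrolled. Controlled diffusions are allowed in \cite{BCR04,BLQ14}, but there the players react to one another's controls, which open-loop players cannot do.

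For large populations, mean field games \cite{HMC06,LL07} provide approximate equilibria. Common noise is treated in \cite{CDL16,La16,Dj21} and non-exchangeable interactions in \cite{Dj26}. For controlled volatility, see \cite{BT20} on weak relaxed mean field equilibria and \cite{BH26} on convergence rates in symmetric games. All of these pass through a limiting model. For static games with finitely many actions, Kalai \cite{Ka04} and Azrieli and Shmaya \cite{AS13} obtain pure approximate equilibria without a limiting model, by sampling from a mixed equilibrium. We are not aware of an earlier existence theorem for mixed open-loop $\varepsilon$-NEs with a fixed number of players and a general controlled diffusion.

\paragraph{Our results.}
Throughout, the action sets are compact and all players observe the same Brownian filtration. The dynamics are Lipschitz in the state, and the data are continuous with standard growth; see (H1). The coefficients may be random, and every player may control the volatility of every noise, including a common one. We call the infimum of all $\varepsilon$ for which a pure $\varepsilon$-NE exists the \emph{Nash gap}. It is at most $\alpha$ in any $\alpha$-potential game. We prove the following.
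\begin{enumerate}
\item For every $N$ and every $\varepsilon>0$ there is an $\varepsilon$-NE in finitely supported mixed strategies (Theorem \ref{thm:mixed}). In particular, two-player zero-sum games have a value in mixed open-loop strategies.
\item If the action sets are convex and each cost is quasi-convex in the player's own control, the Nash gap is zero (Theorem \ref{thm:convex}).
\item Under the weak interaction and moment conditions (H2)--(H3), the Nash gap is at most $C/\sqrt N$ (Theorem \ref{thm:large}). The players need not be alike, and neither convexity nor a limiting model is assumed. Some games in this class have Nash gap at least $c/\sqrt N$ (Theorem \ref{thm:lower}).
\end{enumerate}

\paragraph{Our approach.}
It is not enough to discretize time and apply Nash's theorem. A player who controls the volatility can profit from the Brownian fluctuations inside the time steps, and this profit need not vanish with the mesh (Example \ref{exgrid}). We proceed in two stages.

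First, we solve the game on a random walk with $d+1$ branches, the complete-market tree of \cite{He90}, and replace each mixed strategy by $k$ samples, as in \cite{Al94,LMM03}. The usual union bound would force $k$ to grow as the mesh shrinks. Our main estimate shows that the sampling error is $O(k^{-1/4})$ \emph{uniformly in the mesh}. To prove it, we form a matrix with one column for each sample and one row for each response of the opponents. The controls act on this matrix by multiplication with diagonal projections, so the expected fourth power of its Schatten $4$-norm obeys a Gronwall inequality. The smoothness of Schatten norms that underlies this step goes back to \cite{TJ74}.

Second, once $k$ is fixed, each player's best response is described by a BSDE, namely the stochastic Hamilton--Jacobi--Bellman equation of \cite{Pe92}. We run these equations forward and regard their martingale integrands as controls, a device familiar from \cite{MY99,CPT18}. This produces one finite-dimensional control problem whose cost dominates the regret of every player, and which takes over the role of the $\alpha$-potential function. Its value is small on the tree. A mollification argument in the manner of Krylov \cite{Kr99} shows that its value is also small for Brownian motion.

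The second result follows from the first through an imitation game, in the spirit of \cite{MT10}. The third adapts the sampling argument and the random matrix example of \cite{AS13} to infinite-dimensional strategy sets.

\paragraph{Organization.}
Section \ref{sect2} sets up the game. Section \ref{sect3} bounds the regret by a control problem and states the sampling and transfer estimates. Section \ref{sect4} contains the main theorems and examples. The proofs are in Section \ref{sect5}, apart from four technical lemmas that are proved in Appendix \ref{APP}.

\section{Mathematical Set-up and Preliminaries}\label{sect2}

\paragraph{Notation.}
We write $I_N=\{1,\dots,N\}$, $|\cdot|$ for the Euclidean or Frobenius norm, and $x^-=\max(-x,0)$. Fix $T>0$. A complete probability space $(\Omega,\mathcal F,\PP)$ carries a $d$-dimensional Brownian motion $W$ and an independent $\sigma$-field $\mathcal F_0$. The filtration $\mathbb F=(\mathcal F_t)_{t\le T}$ is generated by $\mathcal F_0$, $W$ and the null sets. The coordinates of $W$ include all idiosyncratic and common noises. The space $\mathcal H^2$ consists of the progressively measurable processes with $\|v\|_{\mathcal H^2}^2=\E\int_0^T|v_t|^2\mathrm dt<\infty$.

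\paragraph{Mathematical setup and assumptions.}
Player $i\in I_N$ has a nonempty compact action set $A_i\subset\R^m$. Her set of controls $\mathcal A_i$ consists of all progressively measurable $A_i$-valued processes. Put $A=\prod_iA_i$ and $\mathcal A=\prod_i\mathcal A_i$. A profile $\bu\in\mathcal A$ drives the $\R^n$-valued state
\begin{equation}\label{sde}
\mathrm dX^{\bu}_t=b(t,X^{\bu}_t,\bu_t)\,\mathrm dt+\sigma(t,X^{\bu}_t,\bu_t)\,\mathrm dW_t,\qquad X^{\bu}_0=\xi,
\end{equation}
and player $i$ minimizes
\begin{equation}\label{cost}
V_i(\bu)=\E[J_i(\bu)],\qquad J_i(\bu)=\int_0^Tf_i(t,X^{\bu}_t,\bu_t)\,\mathrm dt+g_i(X^{\bu}_T).
\end{equation}
The dependence of the coefficients on $\omega$ is suppressed.

\begin{enumerate}
\item[\textbf{(H1)}] (i) The initial state $\xi$ is $\mathcal F_0$-measurable and square integrable. For fixed $(x,\ba)$, the processes $b,\sigma,f_i$ are progressively measurable and $g_i$ is $\mathcal F_T$-measurable. For fixed $(t,\omega)$, all of them are continuous in $(x,\ba)$.

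(ii) There is a constant $K$ such that, on $[0,T]\times\Omega\times\R^n\times A$, the maps $b$ and $\sigma$ are $K$-Lipschitz in $x$, and
\[
|b|+|\sigma|\le K(1+|x|),\qquad |f_i|+|g_i|\le K(1+|x|^2).
\]
\end{enumerate}

\begin{lemma}\label{lem:cont}
Under \emph{(H1)}, each $J_i:\mathcal A\to L^1(\PP)$ is bounded and uniformly continuous for the $\mathcal H^2$ norm.
\end{lemma}

The next two assumptions are used only for large populations. In them the state is $X=(X_1,\dots,X_N)$ with $X_i\in\R^{n_0}$, and $\xi_i,b_i,\sigma_i$ denote the corresponding blocks. Put $\nu=n_0+m$ and $z_j=(x_j,a_j)\in\R^\nu$. We suppose that $b_i,\sigma_i,f_i,g_i$ are defined for all $\bz=(z_1,\dots,z_N)\in(\R^\nu)^N$, with $g_i$ independent of the actions. Set
\[
c_{ii}=1,\qquad c_{ij}=\frac1N\quad(j\ne i),\qquad w_{ij}(\bz)=1+|z_i|+|z_j|+\frac1N\sum_{l=1}^N|z_l|.
\]

\begin{enumerate}
\item[\textbf{(H2)}] There are $L>0$ and $p\ge4$ with $p>\nu$ such that the following holds for all $i$ and $(t,\omega)$. The set $A_i$ lies in the ball of radius $L$ about $0$, $\|\xi_i\|_{L^{2p}}\le L$, and $b_i,\sigma_i,f_i,g_i$ are bounded by $L$ at $\bz=0$. Moreover,
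\begin{align*}
|\varphi(\bz)-\varphi(\bz')|&\le L\sum_{j}c_{ij}|z_j-z_j'|&&\text{for }\varphi=b_i,\sigma_i,\\
|\varphi(\bz)-\varphi(\bz')|&\le L\sum_{j}c_{ij}\big(w_{ij}(\bz)+w_{ij}(\bz')\big)|z_j-z_j'|&&\text{for }\varphi=f_i,g_i.
\end{align*}
\item[\textbf{(H3)}] Each $\varphi\in\{b_i,\sigma_i,f_i,g_i\}$ is continuously differentiable in $z_i$, and
\[
|\partial_{z_i}\varphi(z_i,\bz_{-i})-\partial_{z_i}\varphi(z_i,\bz'_{-i})|\le\frac LN\sum_{j\ne i}|z_j-z_j'|.
\]
\end{enumerate}

\begin{remark}\rm
For the dynamics, these are bounds of order $1/N$ on the cross derivatives, of the kind imposed in \cite[(A1)]{GLZ2}. Here $\sigma_i$ may multiply every coordinate of $W$. The inequalities in (H2) hold if $\varphi$ is a Lipschitz function of $z_i$ and of the empirical measure $N^{-1}\sum_j\delta_{z_j}$ in the $1$-Wasserstein metric. The weights $w_{ij}$ also admit quadratic costs such as $|x_i-N^{-1}\sum_jx_j|^2$. No relation between the data of different players is assumed.
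\end{remark}

\paragraph{Mixed equilibria and the Nash gap.}
A \emph{$k$-point profile} is an array $\theta=(\theta_i^r)_{i\in I_N,r\in I_k}$ with $\theta_i^r\in\mathcal A_i$. Player $i$ privately draws a uniform index $r_i\in I_k$, independent of everything else, and uses $\theta_i^{r_i}$. For $\br\in I_k^N$ put $\theta^{\br}=(\theta_1^{r_1},\dots,\theta_N^{r_N})$. Let $\theta[i,v]$ be the array in which every $\theta_i^r$, $r\in I_k$, is replaced by $v$. Define
\[
V_i(\theta)=k^{-N}\sum_{\br}V_i(\theta^{\br}),\qquad
\Reg_i(\theta)=V_i(\theta)-\inf_{v\in\mathcal A_i}V_i(\theta[i,v]).
\]
The regret $\Reg_i(\theta)$ is nonnegative, because $V_i(\theta)$ is the average over $r$ of $V_i(\theta[i,\theta_i^r])$. Allowing randomized deviations would not change it. Pure profiles are the case $k=1$.

\begin{definition}
A $k$-point profile $\theta$ is an $\varepsilon$-NE if $\Reg_i(\theta)\le\varepsilon$ for all $i$. The Nash gap of the game is
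\[
\varepsilon^*=\inf_{\bu\in\mathcal A}\max_{i\in I_N}\Reg_i(\bu).
\]
\end{definition}

The game is an $\alpha$-potential game if there is a function on $\mathcal A$ whose change under any unilateral deviation differs by at most $\alpha$ from the change of the deviator's cost. Under (H1) such a function is bounded, since any two profiles are joined by $N$ unilateral deviations. Its approximate minimizers show that $\varepsilon^*\le\alpha$ \cite[Proposition 2.1]{GLZ1}.

\paragraph{Standard inequalities.}
We use four classical facts.

For a complex matrix $H$, the Schatten $4$-norm is defined by $\|H\|_{S_4}^4=\tr[(H^*H)^2]$. It dominates the operator norm and does not increase under left or right multiplication by an orthogonal projection. It satisfies H\"older's inequality
\begin{equation}\label{holder}
|\tr(H_1H_2H_3H_4)|\le\prod_{j=1}^4\|H_j\|_{S_4}.
\end{equation}

If $\vartheta^1,\dots,\vartheta^k$ are i.i.d., $\epsilon_1,\dots,\epsilon_k$ are independent uniform signs, and $(F_v)$ is a finite family of bounded functions, then \cite[Lemma 2.3.1]{VW96}
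\begin{equation}\label{symm}
\E\max_v\Big|\frac1k\sum_rF_v(\vartheta^r)-\E F_v(\vartheta^1)\Big|\le2\,\E\max_v\Big|\frac1k\sum_r\epsilon_rF_v(\vartheta^r)\Big|.
\end{equation}

If $p\ge2$ and $(d_j)$ are martingale differences in a Euclidean space, then the inequalities of Burkholder \cite{Bu91} and Minkowski give, with $C_p$ independent of the dimension,
\begin{equation}\label{burk}
\Big\|\sum_jd_j\Big\|_{L^p}\le C_p\Big(\sum_j\|d_j\|_{L^p}^2\Big)^{1/2}.
\end{equation}

If $F$ is a Lipschitz function on a unit cube $\mathcal Q\subset\R^\nu$, $p>\nu$ and $0<\rho\le1$, then Morrey's inequality on subcubes of side $\rho$ gives
\begin{equation}\label{morrey}
\sup_{\mathcal Q}|F|\le C_{\nu,p}\,\rho^{-\nu/p}\big(\|F\|_{L^p(\mathcal Q)}+\rho\|\nabla F\|_{L^p(\mathcal Q)}\big).
\end{equation}

\section{BSDE Bounds for the Regret}\label{sect3}

We begin with the obstruction to a direct time discretization.

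\begin{example}\label{exgrid}\rm
Let $T=2$, $d=1$, $A_1=A_2=[-1,1]$, $V_2=0$ and
\[
V_1(\bu)=-\E\Big[\int_0^1u_{t,1}\,\mathrm dW_t\int_1^2u_{t,2}\,\mathrm dt\Big].
\]
Put $h=1/M$, $t_\ell=\ell h$ and $Q_h=(2h)^{-1/2}\sum_{\ell<M}\big((W_{t_{\ell+1}}-W_{t_\ell})^2-h\big)$. Let $u_2=1_{[1,2]}\sin Q_h$. Since $Q_h$ is even in each increment, $V_1(u_1,u_2)=0$ for every control $u_1$ that is constant on the cells $[t_\ell,t_{\ell+1})$. Thus $(0,u_2)$ is an exact equilibrium among such controls.

Now take $u_{t,1}=\mathrm{sign}(W_t-W_{t_\ell})$ on each cell. The covariance of $\int_0^1u_1\mathrm dW$ and $Q_h$ equals $4/(3\sqrt\pi)$ for every $h$. By the central limit theorem, $V_1(u_1,u_2)\to-4/(3\sqrt{\pi e})$ as $h\to0$. Hence the true regret at $(0,u_2)$ does not tend to zero.
\end{example}

\subsection{Trigonometric games}

\begin{definition}
A game is trigonometric if its action sets are finite and
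\[
V_i(\bu)=\E[G_i(S_T^{\bu})],\qquad S^{\bu}_t=\int_0^t\beta(s,\bu_s)\,\mathrm ds+\int_0^t\gamma(s,\bu_s)\,\mathrm dW_s\in\R^q.
\]
Here $\beta$ and $\gamma$ are deterministic and, for each action profile, constant in time on the cells of a dyadic partition of $[0,T]$. Each $G_i$ is a real trigonometric polynomial, $2\pi$-periodic in every coordinate.
\end{definition}

Every game is a uniform limit of such games, in the following sense.

\begin{lemma}\label{lem:red}
Assume \emph{(H1)} and let $\delta>0$. There are finite sets $A_i^0\subset A_i$, Borel maps $\pi_i:A_i\to A_i^0$ that fix $A_i^0$, a finite $\mathcal F_0$-measurable partition $(\Omega_e)$ of $\Omega$, and trigonometric games $(\beta,\gamma,(G_{i,e})_i)$ with action sets $A_i^0$, such that
\[
\Big|V_i(\bu)-\sum_e\E\big[1_{\Omega_e}G_{i,e}(S_T^{\pi\bu})\big]\Big|\le\delta\qquad\text{for all }i\in I_N,\ \bu\in\mathcal A,
\]
where $\pi\bu=(\pi_1(u_1),\dots,\pi_N(u_N))$.
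\end{lemma}

For the rest of this section we fix a trigonometric game.

\subsection{A single control problem}

A $k$-point profile is a progressively measurable process with values in the finite set $\Theta=\prod_iA_i^k$. We use the notation $\theta^{\br}$ and $\theta[i,a]$ for elements of $\Theta$ as well. Let $Q=qk^N$, and for $x=(x^{\br})_{\br\in I_k^N}\in\R^Q$ put
\[
\bar\beta(t,\theta)=(\beta(t,\theta^{\br}))_{\br},\qquad
\bar\gamma(t,\theta)=(\gamma(t,\theta^{\br}))_{\br},\qquad
\bar G_i(x)=k^{-N}\sum_{\br}G_i(x^{\br}).
\]
With $\bar S^\theta=(S^{\theta^{\br}})_{\br}$ we have $V_i(\theta)=\E[\bar G_i(\bar S_T^\theta)]$. For smooth $y:\R^Q\to\R$ and $z:\R^Q\to\R^d$, with $\nabla z\in\R^{Q\times d}$, define
\[
\mathbb H(t,\theta,y,z)=\bar\beta(t,\theta)\cdot\nabla y+\tfrac12\tr\big[\bar\gamma\bar\gamma^\top(t,\theta)\nabla^2y\big]+\tr\big[\bar\gamma(t,\theta)^\top\nabla z\big].
\]
Formally, the best-response value of player $i$ against $\theta$ is $Y_0(0)$, where
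\begin{equation}\label{bsde}
-\mathrm dY_t=\min_{a\in A_i}\mathbb H(t,\theta_t[i,a],Y_t,Z_t)\,\mathrm dt-Z_t\,\mathrm dW_t,\qquad Y_T=\bar G_i.
\end{equation}
We never solve (\ref{bsde}). We only need approximate subsolutions in a finite-dimensional space.

Let $\mathcal T_\kappa$ be the space of real trigonometric polynomials on $\R^Q$ of degree at most $\kappa$ in each variable, with the normalized $L^2$ norm $|\cdot|$ of the torus. Consider the controlled system
\begin{equation}\label{forward}
\left\{\begin{aligned}
\mathrm d\bar S_t&=\bar\beta(t,\theta_t)\,\mathrm dt+\bar\gamma(t,\theta_t)\,\mathrm dW_t,\qquad\bar S_0=0,\\
\mathrm dY^i_t&=D^i_t\,\mathrm dt+Z^i_t\,\mathrm dW_t,\qquad i\in I_N.
\end{aligned}\right.
\end{equation}
Its state is $\zeta=(\bar S,Y^1,\dots,Y^N)\in\R^Q\times\mathcal T_\kappa^N$. Its control is $c=(\theta,D,Z)$, where $\theta$ is a $k$-point profile and $D^i$, $Z^i$ are $\mathcal H^2$ processes with values in $\mathcal T_\kappa$ and $\mathcal T_\kappa^d$. The deterministic initial value $Y_0\in\mathcal T_\kappa^N$ is also free. For $\zeta=(x,y^1,\dots,y^N)$ define
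\begin{align*}
\psi(t,\zeta,c)&=\sum_{i=1}^N\max_{a\in A_i}\Big\|\big(D^i+\mathbb H(t,\theta[i,a],y^i,Z^i)\big)^-\Big\|_\infty,\\
\Psi(\zeta)&=\sum_{i=1}^N\big(\bar G_i(x)+\|y^i-\bar G_i\|_\infty\big).
\end{align*}
Since $\mathcal T_\kappa$ is finite-dimensional, $\Psi$ is Lipschitz, and $\psi$ is Lipschitz in $(y,Z)$ uniformly in its other arguments. The cost is
\begin{equation}\label{Phi}
\Phi_{k,\kappa}(Y_0,c)=\E\Big[\int_0^T\psi(t,\zeta_t,c_t)\,\mathrm dt+\Psi(\zeta_T)\Big]-\sum_{i=1}^NY_0^i(0).
\end{equation}

\begin{proposition}\label{pro:ver}
For every $Y_0$ and every control $c=(\theta,D,Z)$,
\[
\sum_{i=1}^N\Reg_i(\theta)\le\Phi_{k,\kappa}(Y_0,c).
\]
\end{proposition}

The value of this control problem can be made arbitrarily small.

\begin{theorem}\label{thm:value}
For every trigonometric game there is a constant $C$ such that, for all $k\ge1$,
\[
\inf_{\kappa}\ \inf_{Y_0,c}\ \Phi_{k,\kappa}(Y_0,c)\le Ck^{-1/4}.
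\]
\end{theorem}

\subsection{The game on a tree}

Let $h=T/M\le1$, where $M$ is a power of $2$ so large that the grid $t_\ell=\ell h$ refines the partition of the trigonometric game. Let $\chi$ be uniform on the $d+1$ vertices of a regular simplex in $\R^d$, scaled so that $\E\chi=0$ and $\E\chi\chi^\top=I$. The vertices are affinely independent, so every function of $\chi$ is affine.

Let $\chi_1,\dots,\chi_M$ be independent copies of $\chi$, and write $\E_\ell$ for conditional expectation given $\chi_1,\dots,\chi_\ell$. A \emph{tree control} of player $i$ is a sequence $(u_{\ell,i})_{0\le\ell<M}$ in which $u_{\ell,i}\in A_i$ is a function of $\chi_1,\dots,\chi_\ell$. Put
\[
S_{\ell+1}=S_\ell+\beta(t_\ell,\bu_\ell)h+\gamma(t_\ell,\bu_\ell)\sqrt h\,\chi_{\ell+1},\qquad S_0=0,\qquad V_i^h(\bu)=\E[G_i(S_M)].
\]
This is a finite game. We define its $k$-point profiles and its regrets $\Reg_i^h$ as before. Theorem \ref{thm:value} follows from the next two propositions.

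\begin{proposition}[Sampling]\label{pro:sample}
There is a constant $C$, independent of $h$ and $k$, such that for every $k\ge1$ the tree game has a $k$-point profile $\theta$ with $\sum_i\Reg_i^h(\theta)\le Ck^{-1/4}$.
\end{proposition}

\begin{proposition}[Transfer]\label{pro:transfer}
Fix $k\ge1$ and $\delta>0$. There are $\kappa$ and $C$, independent of $h$, such that every $k$-point profile $\theta$ of the tree game satisfies
\[
\inf_{Y_0,c}\Phi_{k,\kappa}(Y_0,c)\le\sum_{i=1}^N\Reg_i^h(\theta)+2N\delta+Ch^{1/12}.
\]
\end{proposition}

The constant in Proposition \ref{pro:transfer} depends on $k$. It is therefore essential that Proposition \ref{pro:sample} lets us choose $k$ before $h$.

\section{Existence of Equilibria and Estimation of the Nash Gap}\label{sect4}

We return to the general game (\ref{sde})--(\ref{cost}).

\begin{theorem}\label{thm:mixed}
Assume \emph{(H1)}. For every $\varepsilon>0$ there are $k\ge1$ and a $k$-point profile that is an $\varepsilon$-NE.
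\end{theorem}

\begin{corollary}\label{cor:zero}
Assume \emph{(H1)}, $N=2$ and $V_2=-V_1$. Let $\mu_i$ range over the finitely supported probability measures on $\mathcal A_i$. Then
\[
\inf_{\mu_1}\sup_{\mu_2}\int V_1\,\mathrm d(\mu_1\otimes\mu_2)=\sup_{\mu_2}\inf_{\mu_1}\int V_1\,\mathrm d(\mu_1\otimes\mu_2).
\]
\end{corollary}

\begin{theorem}\label{thm:convex}
Assume \emph{(H1)}. Suppose that each $A_i$ is convex and that $V_i(\cdot,\bu_{-i})$ is quasi-convex on $\mathcal A_i$ for every $i$ and $\bu_{-i}$. Then $\varepsilon^*=0$; that is, a pure $\varepsilon$-NE exists for every $\varepsilon>0$.
\end{theorem}

For large populations we need two more lemmas. The first says that the realized draws of the opponents matter little, simultaneously for all deviations. The second uses the Brownian motion near time $0$ as a public lottery. Under (H2), put
\[
\delta_N=\begin{cases}N^{-1/2}&\text{if (H3) holds},\\ N^{-1/2+\nu/(2p)}&\text{otherwise}.\end{cases}
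\]
We write $\bar\PP$ and $\bar\E$ for probability and expectation over independent uniform indices $\br,\br'\in I_k^N$.

\begin{lemma}\label{lem:conc}
Assume \emph{(H1)--(H2)}. There is $C=C(L,T,\nu,p)$ such that, for every $k$, every $k$-point profile $\theta$ and every $i$,
\[
\bar\E\sup_{v\in\mathcal A_i}\big|V_i(v,\theta^{\br}_{-i})-V_i(v,\theta^{\br'}_{-i})\big|\le C\delta_N.
\]
\end{lemma}

\begin{lemma}\label{lem:public}
Assume \emph{(H1)}. For any pure profiles $\bu^1,\dots,\bu^s$,
\[
\varepsilon^*\le\max_{i\in I_N}\frac1s\sum_{l=1}^s\Reg_i(\bu^l).
\]
\end{lemma}

\begin{theorem}\label{thm:large}
Under \emph{(H1)--(H3)},
\[
\varepsilon^*\le\frac{C}{\sqrt N}.
\]
Under \emph{(H1)--(H2)} alone, $\varepsilon^*\le CN^{-1/2+\nu/(2p)}$. In both cases $C$ depends only on $L,T,\nu,p$, and in particular not on $N$, $d$ or $K$.
\end{theorem}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every $N\ge2$ and $T>0$ there is a game with $A_i=[-1,1]$ that satisfies \emph{(H1)--(H3)} with $L=1$, $\nu=2$, $p=4$, and has $\varepsilon^*\ge cT/\sqrt N$.
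\end{theorem}

\begin{remark}\rm
Theorem \ref{thm:lower} also shows that randomization cannot be dropped from Theorem \ref{thm:mixed}, nor quasi-convexity from Theorem \ref{thm:convex}. One cannot take $\varepsilon=0$ in Theorem \ref{thm:mixed}, even for one player. For $A_1=\{-1,1\}$, $\mathrm dX=u\,\mathrm dt$ and $X_0=0$, the cost $\E\int_0^TX_t^2\mathrm dt$ has infimum $0$ but is positive for every control.
\end{remark}

\begin{example}[Linear-quadratic games with common noise]\label{exLQ}\rm
Let $\bar X=N^{-1}\sum_jX_j$. Suppose that the drift of the scalar state $X_i$, and its volatilities with respect to an idiosyncratic noise $W^i$ and a common noise $W^0$, are affine in $(X_i,\bar X,u_i)$. Their coefficients are bounded, progressively measurable and may depend on $i$. Let each $A_i$ be a compact interval, and let
\[
V_i(\bu)=\frac12\E\Big[\int_0^T\big(Q_i(X_{t,i}-\bar X_t)^2+R_iu_{t,i}^2\big)\mathrm dt+\Gamma_i(X_{T,i}-\bar X_T)^2\Big]
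\]
with bounded nonnegative weights. This class contains \cite[Examples 4.2 and 4.3]{GLZ2} with actions restricted to compact intervals. The state is affine in $u_i$, so $V_i$ is convex in $u_i$. Theorem \ref{thm:convex} gives $\varepsilon^*=0$ for every $N$ and $T$.

By contrast, $\alpha$ need not be small. Take $N=2l$, $T=1$, $A_i=[0,1]$, $\xi=0$, $Q_i=0$, $R_i=1$ and $\mathrm dX_i=u_i\mathrm dt+\mathrm dW^i$. Adding $\mathrm dW^0$ would not change the costs. Let $\Gamma_i=2$ for $i\le l$ and $\Gamma_i=1$ for $i>l$, and consider constant controls in $\{0,1\}$. If exactly $s$ opponents use $1$, then switching from $0$ to $1$ changes $V_i$ by
\[
\frac12+\frac{\Gamma_i}2\Big(1-\frac1N\Big)^2-\Gamma_i\Big(1-\frac1N\Big)\frac sN.
\]
Start from the zero profile and switch on players $1,\dots,N$ in turn. Then switch off $l,l-1,\dots,1$, followed by $N,N-1,\dots,l+1$. Along this cycle of $4l$ steps, the changes in the deviators' costs sum to $\frac l2(1-\frac1N)$, while the changes of any function of the profile sum to zero. Hence every $\alpha$-potential function has
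\[
\alpha\ge\frac18\Big(1-\frac1N\Big).
\]
These games satisfy (H2)--(H3) with $L$ independent of $N$. In particular, the assertion at the end of \cite[Example 4.2]{GLZ2} that $\alpha\to0$ does not hold for general heterogeneous weights. The pairwise bounds of order $1/N$ obtained there must still be summed over $N-1$ opponents.
\end{example}

\section{Proof of Main Results}\label{sect5}

\paragraph{Proof of Proposition \ref{pro:ver}.}
Fix $i$ and $v\in\mathcal A_i$, and let $S'=\bar S^{\theta[i,v]}$. Expand $Y^i$ in a basis of $\mathcal T_\kappa$ and apply It\^o's product rule to each term of $Y_t^i(S'_t)$. The basis functions, their derivatives, $\bar\beta$ and $\bar\gamma$ are bounded, so the stochastic integrals are martingales. Therefore
\[
\E[Y_T^i(S'_T)]=Y_0^i(0)+\E\int_0^T\big(D^i_t+\mathbb H(t,\theta_t[i,v_t],Y^i_t,Z^i_t)\big)(S'_t)\,\mathrm dt.
\]
Let $\psi_i$ be the $i$th summand of $\psi$. It follows that
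\[
V_i(\theta[i,v])=\E[\bar G_i(S'_T)]\ge Y_0^i(0)-\E\int_0^T\psi_i(t,\zeta_t,c_t)\,\mathrm dt-\E\|Y_T^i-\bar G_i\|_\infty.
\]
The right-hand side does not depend on $v$. Subtract it from $V_i(\theta)=\E[\bar G_i(\bar S_T)]$ and sum over $i$. \hfill$\Box$

\paragraph{Proof of Proposition \ref{pro:sample}.}
In this proof $C$ depends only on the trigonometric game.

\emph{Step 1: the Schatten estimate.} Fix a player $j$, tree controls $\vartheta^1,\dots,\vartheta^k$ of that player, and a frequency $\lambda$ that occurs in one of the $G_i$. Put $\mathrm e(x)=\exp(\sqrt{-1}\,\lambda\cdot x)$. Let $v$ range over the tree profiles of the other players. We claim that
\begin{equation}\label{rad}
2^{-k}\sum_{\epsilon\in\{-1,1\}^k}\max_v\Big|\frac1k\sum_{r=1}^k\epsilon_r\,\E\big[\mathrm e(S_M^{\vartheta^r,v})\big]\Big|\le Ck^{-1/4}.
\end{equation}
For each $\epsilon$ choose a maximizer $v^\epsilon$. Define random $2^k\times k$ matrices by
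\[
H_\ell(\epsilon,r)=(2^kk)^{-1/2}\,\epsilon_r\,\mathrm e\big(S_\ell^{\vartheta^r,v^\epsilon}\big),\qquad0\le\ell\le M.
\]
Let $\mathbf 1=(1,\dots,1)^\top\in\R^k$. By the inequalities of Jensen and Cauchy--Schwarz, the left-hand side of (\ref{rad}) is at most
\begin{equation}\label{rad2}
\E\big|H_M\,k^{-1/2}\mathbf 1\big|\le\big(\E\|H_M\|_{S_4}^4\big)^{1/4}.
\end{equation}
The columns of $H_0$ are orthogonal, with $H_0^*H_0=k^{-1}I_{k\times k}$. Hence $\|H_0\|_{S_4}^4=1/k$.

For $\ba\in A$, let $P_{\ell,\ba}$ be the diagonal $2^k\times2^k$ matrix with entries $1_{\{v_\ell^\epsilon=\ba_{-j}\}}$, and let $P'_{\ell,\ba}$ be the diagonal $k\times k$ matrix with entries $1_{\{\vartheta^r_\ell=a_j\}}$. Both are orthogonal projections determined by $\chi_1,\dots,\chi_\ell$. Since $\mathrm e(x+x')=\mathrm e(x)\mathrm e(x')$,
\[
\Delta_\ell:=H_{\ell+1}-H_\ell=\sum_{\ba\in A}\omega_{\ell,\ba}\,P_{\ell,\ba}H_\ell P'_{\ell,\ba},\qquad
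\omega_{\ell,\ba}=\mathrm e\big(\beta(t_\ell,\ba)h+\gamma(t_\ell,\ba)\sqrt h\,\chi_{\ell+1}\big)-1.
\]
The scalars $\omega_{\ell,\ba}$ satisfy $|\omega_{\ell,\ba}|\le C\sqrt h$ and, because $\E\chi=0$, also $|\E_\ell\omega_{\ell,\ba}|\le Ch$. As $A$ is finite,
\[
\|\Delta_\ell\|_{S_4}\le C\sqrt h\,\|H_\ell\|_{S_4},\qquad\|\E_\ell\Delta_\ell\|_{S_4}\le Ch\,\|H_\ell\|_{S_4}.
\]
Expand $\|H_\ell+\Delta_\ell\|_{S_4}^4$ into $16$ traces. In the four that contain exactly one factor $\Delta_\ell$ or $\Delta_\ell^*$, conditional expectation replaces $\Delta_\ell$ by $\E_\ell\Delta_\ell$. Eleven others contain at least two such factors. By (\ref{holder}),
\[
\E_\ell\|H_{\ell+1}\|_{S_4}^4\le(1+Ch)\|H_\ell\|_{S_4}^4.
\]
Thus $\E\|H_M\|_{S_4}^4\le e^{CT}/k$, and (\ref{rad}) follows from (\ref{rad2}).

\emph{Step 2: sampling an equilibrium.} By Nash's theorem the tree game has a mixed equilibrium $(\mu_1,\dots,\mu_N)$. Extend $V_i^h$ multilinearly to mixed strategies. Let $\hat\mu_j$ be the empirical measure of $k$ independent samples from $\mu_j$, and put
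\[
\eta_j=\sum_{i=1}^N\max_v\big|V_i^h(\hat\mu_j,v)-V_i^h(\mu_j,v)\big|,
\]
where $v$ ranges over the tree profiles of the players other than $j$. Apply (\ref{symm}), expand each $G_i$ into its finitely many exponentials, and use (\ref{rad}) conditionally on the samples. This shows that the mean of $\eta_j$ is at most $Ck^{-1/4}$.

For each $j$, fix samples $\theta_j^1,\dots,\theta_j^k$ with $\eta_j\le Ck^{-1/4}$. Replacing $\mu_j$ by $\hat\mu_j$ changes every cost by at most $\eta_j$, whatever mixed strategies the other players use. Making these replacements one at a time, both in the equilibrium cost and in the cost of a deviation, gives $\Reg_i^h(\theta)\le2\sum_j\eta_j$ for each $i$. \hfill$\Box$

\paragraph{Proof of Proposition \ref{pro:transfer}.}
Let $F_\kappa$ be the product Fej\'er kernel on $[-\pi,\pi]^Q$. It is nonnegative, has integral one and belongs to $\mathcal T_\kappa$. Choose $\kappa$ so that $\mathrm{Lip}(\bar G_i)\int|x|F_\kappa(x)\mathrm dx\le\delta$ for all $i$. From now on $C$ may depend on the game, $k$ and $\kappa$, but not on $h$ or $\theta$. We repeatedly use that all norms on $\mathcal T_\kappa$ are equivalent.

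\emph{Step 1: subsolutions on the tree.} Fix $i$ and omit it from the notation for the moment. For $a\in A_i$ put
\[
\varpi_\ell^a=\bar\beta(t_\ell,\theta_\ell[i,a])h+\bar\gamma(t_\ell,\theta_\ell[i,a])\sqrt h\,\chi_{\ell+1}.
\]
Define random functions on $\R^Q$ by
\[
y_M=\bar G_i,\qquad y_\ell(x)=\min_{a\in A_i}\E_\ell\big[y_{\ell+1}(x+\varpi_\ell^a)\big].
\]
By dynamic programming on the finite tree, $y_0(0)=\min_vV_i^h(\theta[i,v])$. By induction, $y_\ell$ is periodic, bounded by $\|\bar G_i\|_\infty$, and $\mathrm{Lip}(\bar G_i)$-Lipschitz. Let $Y_\ell=F_\kappa*y_\ell\in\mathcal T_\kappa$. Then $|Y_\ell|\le C$ and $\|Y_\ell-y_\ell\|_\infty\le\delta$. Since $F_\kappa\ge0$ and $\varpi_\ell^a$ does not depend on $x$,
\begin{equation}\label{sub}
Y_\ell(x)\le\E_\ell\big[Y_{\ell+1}(x+\varpi_\ell^a)\big]\qquad\text{for all }x\text{ and }a.
\end{equation}

Every function of $\chi_{\ell+1}$ is affine, so
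\[
Y_{\ell+1}=Y_\ell+hD_\ell+\sqrt h\,Z_\ell\chi_{\ell+1},
\]
where $D_\ell\in\mathcal T_\kappa$ and $Z_\ell\in\mathcal T_\kappa^d$ are determined by $\chi_1,\dots,\chi_\ell$. The function $Y_\ell+hD_\ell=\E_\ell Y_{\ell+1}$ is bounded in $\mathcal T_\kappa$. In (\ref{sub}), expand it to second order around $x$, and expand $Z_\ell$ to first order. Using $\E\chi=0$ and $\E\chi\chi^\top=I$ and dividing by $h$, we obtain, pointwise in $x$ and for all $a$,
\begin{equation}\label{taylor}
D_\ell+\mathbb H(t_\ell,\theta_\ell[i,a],Y_\ell+hD_\ell,Z_\ell)\ge-C\sqrt h\,(1+|Z_\ell|).
\end{equation}

Let $\mathsf a=\E\sum_\ell h|D_\ell|$ and $\mathsf b=\E\sum_\ell h|Z_\ell|^2$; both are finite. By (\ref{taylor}), $D_\ell\ge-C(1+|Z_\ell|)$ pointwise. Writing $\langle\cdot\rangle$ for the mean over the torus, we get
\[
\|D_\ell\|_{L^1}=\langle D_\ell\rangle+2\langle D_\ell^-\rangle\le\langle D_\ell\rangle+C(1+|Z_\ell|).
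\]
Since $\E\sum_\ell h\langle D_\ell\rangle=\E\langle Y_M-Y_0\rangle\le C$, it follows that $\mathsf a\le C(1+\sqrt{\mathsf b})$. On the other hand,
\[
\E_\ell|Y_{\ell+1}|^2=|Y_\ell+hD_\ell|^2+h|Z_\ell|^2\ge|Y_\ell|^2-Ch|D_\ell|+h|Z_\ell|^2,
\]
so $\mathsf b\le C(1+\mathsf a)$. Hence $\mathsf a+\mathsf b\le C$.

We now do this for every $i$, and let $Y_\ell,D_\ell,Z_\ell$ denote the resulting $N$-tuples. Thus
\begin{equation}\label{energy}
\E\sum_{\ell<M}h\big(|D_\ell|+|Z_\ell|^2\big)\le C.
\end{equation}
Let $\hat\zeta_\ell=(\bar S_\ell^\theta,Y_\ell)$ and $\hat c_\ell=(\theta_\ell,D_\ell,Z_\ell)$ be the state and the control on the tree. By (\ref{taylor}) and the linearity of $\mathbb H$ in $y$,
\[
\psi(t_\ell,\hat\zeta_\ell,\hat c_\ell)\le C\sqrt h(1+|Z_\ell|)+Ch|D_\ell|.
\]
Also $\|Y_M^i-\bar G_i\|_\infty\le\delta$ and $Y_0^i(0)\ge\min_vV_i^h(\theta[i,v])-\delta$. Together with (\ref{energy}), these bounds give
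\begin{equation}\label{treecost}
\E\Big[\sum_{\ell<M}h\,\psi(t_\ell,\hat\zeta_\ell,\hat c_\ell)+\Psi(\hat\zeta_M)\Big]-\sum_iY_0^i(0)\le\sum_i\Reg_i^h(\theta)+2N\delta+C\sqrt h.
\end{equation}

\emph{Step 2: a Brownian control.} Let $\mathcal C$ be the finite set of all values taken by $\hat c_0,\dots,\hat c_{M-1}$, and put $R=h^{-1/4}\ge1$. Write $\Delta W_\ell=W_{t_{\ell+1}}-W_{t_\ell}$, and let $\tilde\chi_\ell$ be a Borel function of $\Delta W_\ell$ with the law of $\chi$. By martingale representation,
\[
\sqrt h\,\tilde\chi_\ell=\int_{t_\ell}^{t_{\ell+1}}\Sigma_t\,\mathrm dW_t,\qquad\E\int_{t_\ell}^{t_{\ell+1}}|\Sigma_t|^2\mathrm dt=dh,
\]
for a $d\times d$ process $\Sigma$ adapted to the increments of $W$ after $t_\ell$.

To \emph{use} $c=(\vartheta,D,Z)\in\mathcal C$ on $[t_\ell,t_{\ell+1})$ means to apply in (\ref{forward}) the control $(\vartheta,D,Z)$ if $|Z|\le R$, and the control $(\vartheta,D,Z\Sigma_t)$ if $|Z|>R$. Let $\Delta_\ell(c)$ be the resulting increment of the state. It is independent of $\mathcal F_{t_\ell}$ and does not depend on the starting point. Let $\Lambda_\ell(\zeta,c)$ be the expected running cost over this step when the state starts at $\zeta$. By the Lipschitz properties of $\psi$, which is constant in time on the step, $\Lambda_\ell(\cdot,c)$ is $Ch$-Lipschitz and
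\begin{equation}\label{run}
\Lambda_\ell(\zeta,c)\le h\,\psi(t_\ell,\zeta,c)+Ch\big(h|D|+\sqrt h|Z|+|Z|1_{\{|Z|>R\}}\big).
\end{equation}

Define deterministic functions by
\[
U_M=\Psi,\qquad U_\ell(\zeta)=\min_{c\in\mathcal C}\big\{\Lambda_\ell(\zeta,c)+\E\,U_{\ell+1}(\zeta+\Delta_\ell(c))\big\}.
\]
Their Lipschitz constants grow by at most $Ch$ in each step, so they are bounded by $C$. Order $\mathcal C$, start (\ref{forward}) at $\hat\zeta_0=(0,Y_0)$, and at each time $t_\ell$ use the first minimizer for the current state. This Borel feedback defines an admissible control $c^*$, because $\mathcal C$ is finite. By independence of the increments,
\begin{equation}\label{attain}
\Phi_{k,\kappa}(Y_0,c^*)=U_0(\hat\zeta_0)-\sum_iY_0^i(0).
\end{equation}

\emph{Step 3: comparison.} Put $\eta=h^{1/12}$, and let $U_\ell^\eta$ be the convolution of $U_\ell$ with a standard mollifier of width $\eta$. Then
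\[
|U_\ell^\eta-U_\ell|\le C\eta,\qquad|\nabla^2U_\ell^\eta|\le C\eta^{-1},\qquad|\nabla^3U_\ell^\eta|\le C\eta^{-2}.
\]
The increments do not depend on $\zeta$, so convolving the recursion gives, for all $\zeta$ and $c\in\mathcal C$,
\begin{equation}\label{moll}
U_\ell^\eta(\zeta)\le\Lambda_\ell(\zeta,c)+Ch\eta+\E\,U_{\ell+1}^\eta(\zeta+\Delta_\ell(c)).
\end{equation}
For $c=(\vartheta,D,Z)$, we compare $\Delta_\ell(c)$ with
\[
\hat\Delta_\ell(c)=\big(\bar\beta(t_\ell,\vartheta)h+\bar\gamma(t_\ell,\vartheta)\sqrt h\,\tilde\chi_\ell,\ Dh+\sqrt h\,Z\tilde\chi_\ell\big),
\]
which has the law of the tree increment. The two increments have the same mean $\mathsf m$. Let
\[
\mathcal E=\E\,U_{\ell+1}^\eta(\zeta+\Delta_\ell(c))-\E\,U_{\ell+1}^\eta(\zeta+\hat\Delta_\ell(c)).
\]

If $|Z|\le R$, they also have the same covariance. Taylor expansion around $\zeta+\mathsf m$ gives
\[
|\mathcal E|\le C\eta^{-2}h^{3/2}(1+|Z|)^3\le C\eta^{-2}Rh^{3/2}(1+|Z|^2).
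\]

If $|Z|>R$, their $Y$-components are equal. Hence $\mathsf w=\Delta_\ell(c)-\hat\Delta_\ell(c)$ satisfies $\E\mathsf w=0$ and $\E|\mathsf w|^2\le Ch$. Subtracting the centered term $\nabla U_{\ell+1}^\eta(\zeta+\mathsf m)\cdot\mathsf w$, we get
\[
|\mathcal E|\le C\eta^{-1}\E\big[(|\hat\Delta_\ell(c)-\mathsf m|+|\mathsf w|)\,|\mathsf w|\big]\le C\eta^{-1}h(1+|Z|)\le C\eta^{-1}R^{-1}h|Z|^2.
\]

Our choices give $\eta^{-2}R\sqrt h=h^{1/12}$ and $\eta^{-1}R^{-1}=h^{1/6}$. Combining both cases with (\ref{run}) and (\ref{moll}),
\[
U_\ell^\eta(\zeta)\le h\,\psi(t_\ell,\zeta,c)+\E\,U_{\ell+1}^\eta(\zeta+\hat\Delta_\ell(c))+Ch^{13/12}\big(1+|D|+|Z|^2\big).
\]
At $(\zeta,c)=(\hat\zeta_\ell,\hat c_\ell)$, the middle term equals $\E_\ell U^\eta_{\ell+1}(\hat\zeta_{\ell+1})$. Take expectations, sum over $\ell$ and use (\ref{energy}) to obtain
\[
U_0(\hat\zeta_0)\le\E\Big[\sum_{\ell<M}h\,\psi(t_\ell,\hat\zeta_\ell,\hat c_\ell)+\Psi(\hat\zeta_M)\Big]+Ch^{1/12}.
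\]
The proposition now follows from (\ref{treecost}) and (\ref{attain}). \hfill$\Box$

\paragraph{Proof of Theorem \ref{thm:value}.}
Fix $k$ and $\delta$. For each $h$, apply Proposition \ref{pro:transfer} to the profile given by Proposition \ref{pro:sample}. Let $h\to0$, and then $\delta\to0$. \hfill$\Box$

\paragraph{Proof of Theorem \ref{thm:mixed} and Corollary \ref{cor:zero}.}
Apply Lemma \ref{lem:red} with $\delta=\varepsilon/3$, and discard the cells $\Omega_e$ of probability zero. On each remaining cell, with the conditional probability, $W$ is a Brownian motion independent of $\mathcal F_0$. Regrets are nonnegative, so Theorem \ref{thm:value} and Proposition \ref{pro:ver} give a $k$-point $\delta$-NE of the trigonometric game on $\Omega_e$ for every sufficiently large $k$.

Choose one $k$ for all cells and paste these profiles along the partition. Costs are additive over the cells. The result is therefore a $k$-point $\delta$-NE $\theta$ of the game with action sets $A_i^0$ and costs $V_i^0(\bu)=\sum_e\E[1_{\Omega_e}G_{i,e}(S_T^{\bu})]$. For any $v\in\mathcal A_i$,
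\[
V_i(\theta)\le V_i^0(\theta)+\delta\le V_i^0(\theta[i,\pi_i(v)])+2\delta\le V_i(\theta[i,v])+3\delta.
\]
This proves the theorem. In the zero-sum case, an $\varepsilon$-NE shows that the left-hand side in Corollary \ref{cor:zero} exceeds the right-hand side by at most $2\varepsilon$. It is never smaller than the right-hand side. \hfill$\Box$

\paragraph{Proof of Theorem \ref{thm:convex}.}
Consider a game with $2N$ players. For $i\in I_N$, player $i$ chooses $u_i\in\mathcal A_i$ and player $N+i$ chooses $v_i\in\mathcal A_i$. Their costs are $V_i(u_i,\mathbf v_{-i})$ and $\|v_i-u_i\|_{\mathcal H^2}^2$, respectively. The state consists of $N$ copies of (\ref{sde}), the $i$th driven by $(u_i,\mathbf v_{-i})$, so (H1) holds.

For $\delta>0$, Theorem \ref{thm:mixed} gives a $k$-point $\delta$-NE with controls $u_i^r$ and $v_i^r$. Put $\bar u_i=k^{-1}\sum_ru_i^r\in\mathcal A_i$. By independence of the draws, the expected cost of player $N+i$ equals
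\[
\frac1k\sum_r\|v_i^r-\bar u_i\|_{\mathcal H^2}^2+\frac1k\sum_r\|u_i^r-\bar u_i\|_{\mathcal H^2}^2.
\]
She can remove the first term by deviating to $\bar u_i$, so that term is at most $\delta$. By Lemma \ref{lem:cont} and Markov's inequality,
\[
\sup_{u\in\mathcal A_i}\big|\bar\E V_i(u,\mathbf v^{\br}_{-i})-V_i(u,\bar\bu_{-i})\big|\longrightarrow0\qquad\text{as }\delta\to0.
\]
Let $m_i=\inf_uV_i(u,\bar\bu_{-i})$. The equilibrium condition of player $i$ now gives
\[
\frac1k\sum_r\big(V_i(u_i^r,\bar\bu_{-i})-m_i\big)\le\delta'
\]
for some $\delta'>0$ that tends to $0$ with $\delta$. Assume $\delta'<1$. The summands are nonnegative, so the proportion of them exceeding $\sqrt{\delta'}$ is at most $\sqrt{\delta'}$. Let $\tilde u_i$ be the average of $u_i^r$ over the remaining indices. Quasi-convexity gives $V_i(\tilde u_i,\bar\bu_{-i})\le m_i+\sqrt{\delta'}$, and $|\tilde u_i-\bar u_i|\le\sqrt{\delta'}\,\mathrm{diam}(A_i)$ pointwise. By Lemma \ref{lem:cont}, $\Reg_i(\bar\bu)\to0$ as $\delta\to0$. \hfill$\Box$

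\paragraph{Proof of Theorem \ref{thm:large}.}
Let $\theta$ be a $k$-point $\varepsilon$-NE, given by Theorem \ref{thm:mixed}. For each $i$, Lemma \ref{lem:conc} yields
\begin{align*}
\bar\E\,\Reg_i(\theta^{\br})&=V_i(\theta)-\bar\E\inf_vV_i(v,\theta_{-i}^{\br})\\
&\le\varepsilon+\inf_v\bar\E V_i(v,\theta_{-i}^{\br'})-\bar\E\inf_vV_i(v,\theta_{-i}^{\br})\le\varepsilon+C\delta_N.
\end{align*}
Apply Lemma \ref{lem:public} to the $k^N$ profiles $\theta^{\br}$, and let $\varepsilon\to0$. \hfill$\Box$

\paragraph{Proof of Theorem \ref{thm:lower}.}
Write $|\cdot|_1$ for the $\ell^1$ norm and put $l=\lfloor N/2\rfloor$. Let $U$ be an $l\times l$ matrix with independent entries uniform on $[-1,1]$. For fixed $s\in\{-1,1\}^l$, the coordinates of $Us$ are independent, and their densities are at most $C_0/\sqrt l$ for an absolute constant $C_0$. This is clear for $l=1$. For $l\ge2$ it follows from Fourier inversion and $\int_\R|\sin t/t|^l\mathrm dt=O(l^{-1/2})$.

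The $\ell^1$ ball of radius $\rho$ has volume $(2\rho)^l/l!$. For $\rho=l^{3/2}/(8eC_0)$, the probability that $|Us|_1\le\rho$ is therefore at most $(2eC_0\rho/l^{3/2})^l=4^{-l}$. By a union bound, some $U$ satisfies $|Us|_1>\rho$ for all $s$. Put
\[
B=\frac1N\begin{pmatrix}0&U\\-U^\top&0\end{pmatrix},
\]
adding a zero row and column if $N$ is odd. Then $B$ is antisymmetric, $|B_{ij}|\le1/N$, and $|Bs|_1\ge c\sqrt N$ for all $s\in\{-1,1\}^N$, with $c>0$ absolute.

Take $n_0=m=1$, $\xi=0$, $b=0$, $\sigma=0$, $g_i=0$ and
\[
f_i(\ba)=-a_i^2+a_i(B\ba)_i.
\]
Assumptions (H1)--(H3) hold with $L=1$. The quantity $(B\ba)_i$ does not depend on $a_i$, so $\min_{a_i\in[-1,1]}f_i=-1-|(B\ba)_i|$. Also $\ba\cdot B\ba=0$. Hence every $\bu\in\mathcal A$ satisfies
\[
\sum_i\Reg_i(\bu)=\E\int_0^T\Big(\sum_i(1-u_{t,i}^2)+|B\bu_t|_1\Big)\mathrm dt.
\]
For $\ba\in[-1,1]^N$, let $s\in\{-1,1\}^N$ be its sign vector. Then
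\[
|B(\ba-s)|_1\le|\ba-s|_1=\sum_i(1-|a_i|)\le\sum_i(1-a_i^2).
\]
The integrand is thus at least $c\sqrt N$, and $\max_i\Reg_i(\bu)\ge cT/\sqrt N$. \hfill$\Box$

\paragraph{Concluding remarks.}
Under (H1), a large $\alpha$ is no obstacle to approximate equilibria. The error can be made arbitrarily small by private randomization, and in convex games without it. Under (H1)--(H3), the worst-case error of pure profiles has order exactly $N^{-1/2}$.

The proofs do not cover unbounded action sets, admissible sets defined by an $\mathcal H^2$ constraint, private information or closed-loop strategies. They do not give an efficient algorithm, since the dimension of (\ref{forward}) grows very quickly with $k$ and $N$. The lower bound uses heterogeneous interactions and does not rule out faster rates for symmetric games.

\section{Appendix: Proofs of Technical Lemmas}\label{APP}

\paragraph{Proof of Lemmas \ref{lem:cont} and \ref{lem:red}.}
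We modify the game in five steps. In each step, the change in $J_i(\bu)$ can be made arbitrarily small in $L^1(\PP)$, uniformly in $\bu$.

\emph{Step 1: truncation.} Let $X^*=\sup_t|X_t^{\bu}|$. Standard estimates give $\E[(X^*)^s|\mathcal F_0]\le C(1+|\xi|^s)$ for $s=2,4$, uniformly in $\bu$. Thus $J_i$ is bounded in $L^1$, and for $R\ge1$ and $\rho>0$,
\[
\E\big[(1+(X^*)^2)1_{\{X^*\ge R\}}\big]\le C\,\E\big[(1+|\xi|^2)1_{\{|\xi|>\rho\}}\big]+C(1+\rho^4)R^{-2}.
\]
The left-hand side therefore tends to $0$ as $R\to\infty$, uniformly in $\bu$. In all coefficients, replace $x$ by its projection onto the closed ball $\mathcal B_R$ of radius $R$. The random cost is unchanged on $\{X^*<R\}$ and changes by at most $C(1+(X^*)^2)$ elsewhere.

\emph{Step 2: elementary coefficients.} Now $(b,\sigma,f_1,\dots,f_N)$ is a bounded progressively measurable process with values in the separable Banach space of continuous functions on $\mathcal B_R\times A$. In $L^2(\mathrm dt\otimes\PP)$, it is approximated by progressively measurable processes that take finitely many values $\phi_1,\dots,\phi_s$ from its range. Write such a process as $\sum_j\mathsf p_{t,j}\phi_j$, where $\mathsf p$ takes values in the vertices of the unit simplex of $\R^s$.

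Call a process elementary if there are a dyadic grid $(\tau_l)$ and a finite $\mathcal F_0$-measurable partition $(\Omega_e)$ such that, on each $[\tau_l,\tau_{l+1})\times\Omega_e$, it is a bounded continuous function of $(W_{\tau_1},\dots,W_{\tau_l})$. Elementary processes are dense in $\mathcal H^2$. Approximate $\mathsf p$ by an elementary process and project the latter onto the simplex, which does not increase the error. The new coefficients are convex combinations of the $\phi_j$, so they retain their bounds and Lipschitz constants. Treat $(g_1,\dots,g_N)$ in the same way, and approximate $\xi$ in $L^2$ by a simple random variable. After refinement, one grid and one partition serve for all the data.

Denote the new data by primes. Gronwall's inequality gives
\[
\E\sup_t|X_t-X_t'|^2\le C\,\E|\xi-\xi'|^2+C\,\E\int_0^T\|(b,\sigma)(t)-(b',\sigma')(t)\|_\infty^2\mathrm dt,
\]
uniformly in $\bu$. Let $\mathfrak m_t$ be the random modulus of continuity of the truncated $f_i(t,\cdot)$. For any $\rho>0$, the running cost changes in $L^1$ by at most
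\[
\E\int_0^T\big(\|f_i(t)-f_i'(t)\|_\infty+\mathfrak m_t(\rho)\big)\mathrm dt+C\,\PP\big(\sup_t|X_t-X_t'|>\rho\big).
\]
By dominated convergence this is small if we first take $\rho$ small and then take the approximation close enough. The terminal cost is handled in the same way.

After this step the coefficients are bounded, and they are uniformly continuous in $(x,\ba)$ with a deterministic modulus. Gronwall's inequality then shows that the new $J_i$ is uniformly continuous from $\mathcal A$ to $L^1$. Uniform limits preserve this property, which proves Lemma \ref{lem:cont}.

\emph{Step 3: finite action sets.} Let $A_i^0$ be a fine finite net in $A_i$, and let $\pi_i$ be a Borel nearest-point map. By uniform continuity we may replace $\bu$ by $\pi\bu$. From now on $\bu$ takes values in $A^0=\prod_iA_i^0$.

\emph{Step 4: freezing the state.} Refine the dyadic grid. On $[\tau_l,\tau_{l+1})$, replace the state argument of $b,\sigma,f_i$ by its value at $\tau_l$, but leave the control unchanged. The coefficients $b,\sigma$ are bounded and Lipschitz in $x$, so the mean-square error in the state is at most $C$ times the mesh, uniformly in $\bu$. The new state satisfies
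\[
\hat X_{\tau_{l+1}}=\hat X_{\tau_l}+\sum_{\ba\in A^0}\Big(b(\tau_l,\hat X_{\tau_l},\ba)\int_{\tau_l}^{\tau_{l+1}}1_{\{\bu_t=\ba\}}\mathrm dt+\sigma(\tau_l,\hat X_{\tau_l},\ba)\int_{\tau_l}^{\tau_{l+1}}1_{\{\bu_t=\ba\}}\mathrm dW_t\Big).
\]
Let $S_T^{\bu}\in\R^q$ list all the integrals that appear here. It has the form required of a trigonometric game, and $\sup_{\bu}\E|S_T^{\bu}|^2<\infty$. The Brownian increments on the grid are sums of its coordinates. By induction on $l$, the random cost on $\Omega_e$ equals $\tilde G_{i,e}(S_T^{\bu})$ for a continuous function $\tilde G_{i,e}$ on $\R^q$ that does not depend on $\bu$. The random cost is bounded, so we may truncate $\tilde G_{i,e}$ and assume that it is bounded.

\emph{Step 5: periodization.} Multiply $\tilde G_{i,e}$ by a continuous cutoff with values in $[0,1]$ that equals $1$ on $[-\rho,\rho]^q$ and is supported in $(-2\rho,2\rho)^q$. Extend the product with period $4\rho$. By Chebyshev's inequality the error in $L^1$ is $O(\rho^{-2})$, uniformly in $\bu$. Finally, approximate the periodic function uniformly by a trigonometric polynomial, and rescale $S$ so that the period is $2\pi$. This proves Lemma \ref{lem:red}. \hfill$\Box$

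\paragraph{Proof of Lemma \ref{lem:conc}.}
Here $C$ depends only on $L,T,\nu,p$, and $\|\cdot\|_s$ is the norm of $L^s(\PP)$. Write $\mathsf Z^{\bu}_{t,j}=(X^{\bu}_{t,j},u_{t,j})$.

\emph{Step 1: the influence of one player.} The constants in the Burkholder--Davis--Gundy inequality do not depend on $d$. Combining it with Minkowski's inequality, (H2) and Gronwall's inequality gives
\begin{equation}\label{mom}
\sup_{\bu,t,j}\|\mathsf Z^{\bu}_{t,j}\|_{2p}\le C.
\end{equation}
Suppose that $\bu$ and $\bu'$ differ only in the control of player $j$, and let $\mathsf e(t)=\max_{l\ne j}\|X^{\bu}_{t,l}-X^{\bu'}_{t,l}\|_{2p}$. The same inequalities and (\ref{mom}) give $\mathsf e(t)^2\le C\int_0^t(\mathsf e(s)+N^{-1})^2\mathrm ds$. Hence
\begin{equation}\label{infl}
\|\mathsf Z^{\bu}_{t,l}-\mathsf Z^{\bu'}_{t,l}\|_{2p}\le C/N\qquad\text{for all }l\ne j\text{ and }t\le T.
\end{equation}

\emph{Step 2: concentration of the environment.} Fix $i$. For $\varphi\in\{b_i,\sigma_i,f_i,g_i\}$ and $z\in\R^\nu$, define
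\[
\varphi^{\br}(t,z)=\varphi\big(t,z,\mathsf Z^{\theta^{\br}}_{t,-i}\big),
\]
with $t=T$ when $\varphi=g_i$. If $\br$ and $\br'$ differ in one coordinate, then (H2), (\ref{mom}), (\ref{infl}) and H\"older's inequality give
\[
\|\varphi^{\br}(t,z)-\varphi^{\br'}(t,z)\|_p\le C(1+|z|)/N.
\]
Keep $\omega$ fixed and reveal $r_1,\dots,r_N$ one at a time. Each resulting martingale difference of $\varphi^{\br}(t,z)$ is an average of one-coordinate differences, so it obeys the same bound in $L^p(\PP\otimes\bar\PP)$. By (\ref{burk}), for independent $\br,\br'$,
\begin{equation}\label{point}
\|\varphi^{\br}(t,z)-\varphi^{\br'}(t,z)\|_{L^p(\PP\otimes\bar\PP)}\le C(1+|z|)N^{-1/2}.
\end{equation}

Let $F(z)=|\varphi^{\br}(t,z)-\varphi^{\br'}(t,z)|$, a locally Lipschitz function. Under (H3), the same argument proves (\ref{point}) for $\partial_z\varphi^{\br}-\partial_z\varphi^{\br'}$, whose norm dominates $|\nabla F|$ almost everywhere. In that case apply (\ref{morrey}) with $\rho=1$. Under (H2) alone, the Lipschitz constant of $F$ on a unit cube centered at $z$ has $L^p$ norm at most $C(1+|z|)$. In that case apply (\ref{morrey}) with $\rho=N^{-1/2}$. In both cases, for the unit cube $\mathcal Q_z$ centered at $z\in\mathbb Z^\nu$,
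\[
\big\|\sup_{\mathcal Q_z}F\big\|_{L^p(\PP\otimes\bar\PP)}\le C(1+|z|)\delta_N.
\]
Since $p>\nu$, the series $\sum_{z\in\mathbb Z^\nu}(1+|z|)^{-p}$ converges. Therefore
\begin{equation}\label{field}
\Xi_t^\varphi:=\sup_{z\in\R^\nu}\frac{|\varphi^{\br}(t,z)-\varphi^{\br'}(t,z)|}{(1+|z|)^2}\qquad\text{satisfies}\qquad\|\Xi_t^\varphi\|_{L^p(\PP\otimes\bar\PP)}\le C\delta_N.
\end{equation}

\emph{Step 3: all deviations at once.} Fix $\br,\br'$ and $v\in\mathcal A_i$. Let $\mathsf Z'$ and $\mathsf Z''$, with states $X'$ and $X''$, correspond to the profiles $(v,\theta_{-i}^{\br})$ and $(v,\theta_{-i}^{\br'})$. In the difference $\varphi(t,\mathsf Z'_t)-\varphi(t,\mathsf Z''_t)$, insert the intermediate terms $\varphi^{\br}(t,\mathsf Z'_{t,i})$ and $\varphi^{\br'}(t,\mathsf Z'_{t,i})$. Use (H2), (\ref{mom}), and (\ref{infl}) with $j=i$. This gives
\[
\|\varphi(t,\mathsf Z'_t)-\varphi(t,\mathsf Z''_t)\|_s\le C\big(N^{-1}+\|\Xi_t^\varphi\|_p+\|X'_{t,i}-X''_{t,i}\|_2\big),
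\]
where $s=2$ for $b_i,\sigma_i$ and $s=1$ for $f_i,g_i$. For the middle term we used $p\ge4$, which implies
\[
\|\Xi_t^\varphi(1+|\mathsf Z'_{t,i}|)^2\|_2\le\|\Xi_t^\varphi\|_p\,\big\|1+|\mathsf Z'_{t,i}|\big\|_{2p}^2.
\]
Apply Gronwall's inequality to $\|X'_{t,i}-X''_{t,i}\|_2^2$ and then estimate the costs. We obtain
\[
|V_i(v,\theta_{-i}^{\br})-V_i(v,\theta_{-i}^{\br'})|\le C\Big(\frac1N+\sum_{\varphi=b_i,\sigma_i,f_i}\Big(\int_0^T\|\Xi_t^\varphi\|_p^2\,\mathrm dt\Big)^{1/2}+\|\Xi_T^{g_i}\|_p\Big).
\]
The right-hand side does not depend on $v$. By Jensen's inequality and (\ref{field}), its $\bar\E$-expectation is at most $C\delta_N$. \hfill$\Box$

\paragraph{Proof of Lemma \ref{lem:public}.}
Fix $\ba^0\in A$. For $0<\tau<T$ and a control or profile $v$, let $v^{[\tau]}$ use $\ba^0$ on $[0,\tau)$ and agree with $v$ afterwards. By Lemma \ref{lem:cont}, making this replacement for any set of players changes $J_i$ by $o(1)$ in $L^1$ as $\tau\to0$, uniformly over profiles.

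Use the quantiles of the first coordinate of $W_\tau$ to partition $\Omega$ into events $B_1,\dots,B_s\in\mathcal F_\tau$ of probability $1/s$. These events are independent of $\mathcal F_0\vee\sigma(W_t-W_\tau:t\ge\tau)$. As $\tau\downarrow0$, the latter $\sigma$-fields increase to $\mathcal F_T$ up to null sets. By martingale convergence,
\begin{equation}\label{mixing}
\E[1_{B_l}\Upsilon]\longrightarrow\E[\Upsilon]/s\qquad\text{for every fixed }\Upsilon\in L^1(\mathcal F_T).
\end{equation}

Let $\bu=\sum_l1_{B_l}(\bu^l)^{[\tau]}\in\mathcal A$. By pathwise uniqueness, $J_i(\bu)=J_i((\bu^l)^{[\tau]})$ on $B_l$. Hence (\ref{mixing}) gives
\begin{equation}\label{onpath}
V_i(\bu)=\frac1s\sum_lV_i(\bu^l)+o(1).
\end{equation}
In the same way, uniformly in $v\in\mathcal A_i$,
\begin{equation}\label{offpath}
V_i(v,\bu_{-i})=\sum_l\E\big[1_{B_l}J_i(v,\bu^l_{-i})\big]+o(1).
\end{equation}

Let $m_l=\inf_vV_i(v,\bu^l_{-i})$. Given $\eta>0$, fix $v^l$, independently of $\tau$, with $V_i(v^l,\bu^l_{-i})\le m_l+\eta$. The control $1_{B_l}v^{[\tau]}+1_{B_l^c}(v^l)^{[\tau]}$ is admissible, so its cost against $\bu^l_{-i}$ is at least $m_l$. Using (\ref{mixing}) for the fixed variable $J_i(v^l,\bu^l_{-i})$, we get, uniformly in $v$,
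\[
m_l\le\E\big[1_{B_l}J_i(v,\bu^l_{-i})\big]+\Big(1-\frac1s\Big)(m_l+\eta)+o(1).
\]
Thus the $l$th term in (\ref{offpath}) is at least $m_l/s-\eta-o(1)$. Together with (\ref{onpath}), this gives
\[
\Reg_i(\bu)\le\frac1s\sum_l\Reg_i(\bu^l)+s\eta+o(1)\qquad\text{for every }i.
\]
Let $\tau\to0$, and then $\eta\to0$. \hfill$\Box$

\end{document}
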